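\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Minimal sets of short-time experiments for Hamiltonian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short-ranged Hamiltonian can be learned by preparing product states,
evolving them briefly and measuring every qubit. We ask how many different
settings, each a preparation together with a measurement basis, this requires.
For interactions of range $k$ on a chain, we prove that exactly
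$3\cdot 2^{k-1}$ settings are necessary and sufficient to reach the optimal
error $N^{-1/2}$ with $N$ shots, uniformly in the system size. For
nearest-neighbor interactions we give six explicit Pauli settings, in place of
the 648 settings and $N^{-1/4}$ error of Zubida et al. No five settings can
improve on $N^{-1/4}$. In dimension $D\ge2$, where a term acts on up to $m=k^D$
qubits, the minimum is $(1+o(1))2^m$ as $k$ grows. Finally, with $O(m^22^m)$
Pauli settings the number of shots is also polynomial in $m$.
\end{abstract}

\paragraph*{Introduction.}
Calibrating a quantum device calls for an estimate of every coupling in its
Hamiltonian. Short-time dynamics provide such an estimate with very little
control, because the initial rate of change of a local observable in a product
state is linear in the couplings \cite{Shabani,daSilva}. This approach has two
experimental costs: the number $N$ of shots, and the number $S$ of distinct
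state preparation and measurement (SPAM) settings that have to be programmed
and calibrated.

Zubida, Yitzhaki, Lindner and Bairey \cite{Zubida} showed that neither cost
needs to grow with the size of a lattice. For interactions of range $k$ in $D$
dimensions, their cyclic scheme uses $3\cdot6^{(2k-1)^D}$ settings, which is 648
for a nearest-neighbor chain. Its error decreases as $N^{-1/4}$, or faster with
higher-order finite differences.

Later work settled the dependence on $N$. Haah, Kothari and Tang \cite{HKT}
reached $N^{-1/2}$ by inverting the full Taylor series of the dynamics.
Polynomial interpolation in time gives this rate up to logarithms
\cite{Franca,Gu,Arad}. The strongest bound we know in terms of the interaction
strength $g$ per site is due to Lewis, Tang and Wright
\cite[Theorem~5.13]{LTW}. They learn any $m$-body Hamiltonian on $n$ qubits to
accuracy $\epsilon$ from $C_mg^2\epsilon^{-2}\log n$ shots, where $C_m$ is
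exponential in $m$. Zhou and Gong \cite{ZhouGong} need no locality, but their
cost depends on the extensive norm $\|H\|$. The rate $N^{-1/2}$ can be beaten
with control during the evolution \cite{HTFS}, and in general not without it
\cite{Gong}. The protocols of Refs.~\cite{HKT,LTW,ZhouGong} draw a new random
product state in each shot, so their number of settings grows with $N$.

Minimal sets of experiments are known for related tasks. Overlapping tomography
\cite{Cotler} determines all $m$-body marginals of a state from $3^m$ product
bases \cite{Hansenne}. A single unitary on $m$ qubits is determined by $2^m$
pure input states if general measurements are allowed \cite{Reich,Baldwin}.
Gong et al.\ \cite{Gong} restrict the type of the settings, and learn generic
two-body Hamiltonians from spatially uniform ones with $\mathrm{poly}(n)$
shots. To our knowledge, the minimal number of settings for Hamiltonian
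learning has not been determined.

Here we determine this number exactly in one dimension and asymptotically in
every higher dimension (Theorem~\ref{thm:main}). Our schemes work for every
Hamiltonian of the given range and strength. They use a single evolution time
and reach error $O(N^{-1/2})$ independently of the system size. We also show
that a factor $O(m^2)$ more settings reduces the exponential prefactor $C_m$ to
a polynomial for lattice Hamiltonians (Theorem~\ref{thm:pauli}).

\paragraph*{Problem setting.}
The qubits occupy a finite set $\Lambda\subset\mathbb{Z}^D$ of $n$ sites. Fix
$k\ge2$ and put $m=k^D$. A \emph{cube} is a translate of $\{1,\dots,k\}^D$, and
a nonempty set is \emph{$k$-ranged} if it lies in a cube. The unknown
Hamiltonian is
\begin{equation}\label{eq:H}
 H=\sum_P c_PP,\qquad
 g_i(c):=\sum_{P:\,i\in\supp P}|c_P|\le g\quad\text{for all }i,
\end{equation}
where $g$ is known and $P$ runs over all $M$ Pauli strings with $k$-ranged
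support in $\Lambda$.

A \emph{setting} consists of a pure product state and an orthonormal
measurement basis for each qubit. It is a \emph{Pauli setting} if all of these
are Pauli eigenstates and eigenbases. A shot prepares the state, applies
$e^{-itH}$ and measures. The list of settings is fixed before the experiment.
The setting and the time of each shot may be chosen adaptively, although our
schemes do not use this freedom. We measure the error of an estimate $\hat c$
by
\begin{equation}
 \Err=\sup_H\max_P\big(\E|\hat c_P-c_P|^2\big)^{1/2}.
\end{equation}
The relative error $\Delta=\|\hat c-c\|_2/\|c\|_2$ of Ref.~\cite{Zubida} then
satisfies $(\E\Delta^2)^{1/2}\le\Err/c_{\rm rms}$, where
$c_{\rm rms}=\|c\|_2/\sqrt M$. Moreover, the coordinatewise median of
$O(\log(M/\delta))$ independent runs has all its errors below $2\Err$ with
probability at least $1-\delta$.

Let $S_*(k,D)$ be the smallest $S$ with the following property. There are
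constants $C$ and $\tau$, depending only on $k$ and $D$, such that for all
$\Lambda$, $g$ and $N$, some protocol with $S$ settings and $N$ shots of
duration at most $\tau/g$ achieves $\Err\le Cg/\sqrt N$. No number of settings
gives a better power of $N$ (Appendix~\ref{app:lower}).

\paragraph*{Algorithm.}
Our settings are \emph{transverse}: each qubit is measured along an axis
perpendicular to its initial Bloch vector. For a setting $s$ with initial state
$\psi_s$ and a $k$-ranged set $T$, let $B_{s,T}$ be the product of the
$\pm1$-valued observables measured on $T$. Its expectation value $a_{s,T}(t;c)$
vanishes at $t=0$, and its initial slope is $(Kc)_{s,T}$, where
\begin{equation}\label{eq:K}
 K_{(s,T),P}=i\bra{\psi_s}[P,B_{s,T}]\ket{\psi_s}
 =2\im\bra{\psi_s}B_{s,T}P\ket{\psi_s}.
\end{equation}
This is the matrix of Ref.~\cite{Zubida} for these observables. Parities of
transverse Pauli measurements are also used in Ref.~\cite{ZhouGong}. The entry
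\eqref{eq:K} vanishes unless $T\subset\supp P$, and it depends on the setting
only through the sites of $\supp P$.

A \emph{decoder of cost $\kappa$} is a real matrix $W$ with
\begin{equation}\label{eq:W}
 WK=I,\qquad
 S\sum_s\Big(\sum_T|W_{P,(s,T)}|\Big)^2\le\kappa^2\quad\text{for all }P.
\end{equation}
Choose $L\ge1$ and a time $t_*$, and put $t_l=t_*[1-\cos(\pi l/L)]/2$. Let
$w_1,\dots,w_L$ be the weights satisfying $\sum_{l=1}^Lw_lt_l^j=\delta_{j1}$
for $1\le j\le L$. For $L=1$ there is just one time $t_*$, with weight $1/t_*$.
Define
\begin{equation}\label{eq:F}
 F(c)=W\sum_{l=1}^Lw_l\,a(t_l;c)=c+R(c).
\end{equation}
The known function $R$ contains only the Taylor orders above $L$.

In each shot, draw $s$ uniformly and draw $l$ with probability $|w_l|/\|w\|_1$.
Run setting $s$ for time $t_l$. From the outcomes $o_i=\pm1$, form
\begin{equation}\label{eq:shot}
 S\|w\|_1\operatorname{sgn}(w_l)\sum_TW_{P,(s,T)}\prod_{i\in T}o_i ,
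\end{equation}
and let $\hat F_P$ be the average of this quantity over the $N$ shots. Starting
from $c^{(0)}=0$, iterate
\begin{equation}\label{eq:iter}
 c^{(r+1)}=\hat F-R(\Pi c^{(r)}),\qquad
 (\Pi c')_P=\frac{c'_P}{\max\{1,\max_{i\in\supp P}g_i(c')/g\}} .
\end{equation}
Output $\hat c=c^{(r)}$ for $r=\lceil\log_2N\rceil$. Inverting the series by
iteration follows Refs.~\cite{HKT,LTW}, and the use of interpolation nodes
follows Refs.~\cite{Franca,Gu,Arad}. Three questions remain:
\begin{enumerate}
\item How does the cost of the decoder control the error?
\item When is this cost independent of the system size?
\item How few settings admit such a decoder?
\end{enumerate}

\paragraph*{Reconstruction error and evolution time.}
The iteration removes the systematic error of the finite difference, so the
evolution time need not shrink as $N$ grows. We prove the following bound in
Appendix~\ref{app:error}.

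\begin{proposition}\label{prop:error}
Let $W$ be a decoder of cost $\kappa$. Suppose that $\eta=8mgt_*$ satisfies
$\eta\le\frac12$ and $64\kappa L^2m^464^m\eta^L\le1$. Then, for every $N\ge1$,
\[
 \Err\le\frac{5\kappa L^2}{t_*\sqrt N}.
\]
\end{proposition}

If $\kappa$ depends only on $k$ and $D$, we can therefore take $L=1$ and
$t_*=\Theta(1/g)$ to obtain $\Err=O(g/\sqrt N)$.

\paragraph*{Dependence on the system size.}
Full column rank of $K$ on every finite lattice is not enough, because a slowly
modulated Hamiltonian may be almost invisible. To detect such modes, we extend
periodic settings to all of $\mathbb{Z}^D$. Each row of $K$ has finitely many
nonzero entries, so the equation $Kc=0$ makes sense for every array $c$ on the
infinite lattice.

\begin{lemma}\label{lem:bounded}
Consider finitely many periodic transverse settings on $\mathbb{Z}^D$. If
$Kc=0$ has no nonzero bounded solution, then there is a $\kappa$ such that
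every finite $\Lambda$ has a decoder of cost $\kappa$.
\end{lemma}

The proof is a standard compactness argument, also given in
Appendix~\ref{app:error}.

\paragraph*{The minimal number of settings.}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $m=k^D$ and $f=(k-1)^{D-1}$.
\begin{enumerate}
\item[(a)] In one dimension,
\[
 S_*(k,1)=3\cdot2^{k-1}.
\]
For $k=2$, the six Pauli settings of Table~\ref{tab:six} attain the minimum.
\item[(b)] In dimension $D\ge2$,
\[
 2^m+1\le S_*(k,D)\le\min\big\{\tfrac32,\,(1+2^{-f})^D\big\}\,2^m+1 .
\]
In particular, $S_*(k,D)/2^m\to1$ as $k\to\infty$.
\end{enumerate}
The upper bounds are attained with periodic settings and one evolution time,
neither of which depends on $\Lambda$ or $N$. With fewer settings than the
lower bounds, every protocol whose shots last at most $\tau/g$ has
$\Err=\Omega(gN^{-1/4})$ on all sufficiently large boxes.
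\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c}
initial state on sites $0,\dots,5$ & measurement basis\\ \hline
$\bar X\,Y\,Z\,\bar X\,\bar Y\,Z$ & $Y\,Z\,X\,Y\,Z\,X$\\
$\bar Y\,Z\,\bar X\,Y\,Z\,\bar X$ & $Z\,X\,Y\,Z\,X\,Y$\\
$Z\,\bar X\,\bar Y\,Z\,\bar X\,Y$ & $X\,Y\,Z\,X\,Y\,Z$\\
$X\,Z\,Y\,X\,Z\,Y$ & $Z\,Y\,X\,Z\,Y\,X$\\
$Z\,Y\,X\,Z\,Y\,X$ & $Y\,X\,Z\,Y\,X\,Z$\\
$Y\,X\,Z\,Y\,X\,Z$ & $X\,Z\,Y\,X\,Z\,Y$
\end{tabular}
\caption{Six settings that learn every nearest-neighbor chain. Each pattern
repeats with period six. In the left column, a plain letter denotes the $+1$
eigenstate and a barred letter the $-1$ eigenstate.}
\label{tab:six}
\end{table}

The lower bounds come from counting. A chain has $3\cdot4^{k-1}$ unknowns per
site, while one setting supplies only $2^{k-1}$ first-order equations per site,
even if correlators of every range are recorded. With too few settings, some
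Hamiltonian can be told apart from its negative only beyond first order
(Appendix~\ref{app:lower}).

To match this count on a chain, no equation can be wasted. For $k\ge3$ we use
$2^k$ states in the $Z$ basis and $2^{k-1}$ states in the $X$ basis, arranged as
two linear codes. The equation $Kc=0$ then reduces to scalar recursions along
the chain. Generic measurement angles make each recursion grow exponentially in
one direction, which excludes bounded solutions (Appendix~\ref{app:chain}).

In higher dimensions we first exclude finitely supported solutions by examining
an extreme corner of their support. We then show that one further setting
excludes all remaining solutions (Appendix~\ref{app:higher}). For arbitrary
plaquette interactions on the square lattice, these arguments give
$23\le S_*(2,2)\le25$. The cyclic scheme uses $3\cdot6^9$ settings in this
case.

\paragraph*{Scaling with the interaction range.}
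Theorem~\ref{thm:main} does not control how the constant $C$ grows with $k$.
With somewhat more settings, $K$ becomes well conditioned and this growth is
polynomial (Appendix~\ref{app:pauli}).

\begin{theorem}\label{thm:pauli}
For all $k\ge2$ and $D\ge1$ there are $96m^22^m$ Pauli settings of period
$2k-1$, and $20m$ evolution times in $(0,1/(16mg)]$, for which
\[
 \Err\le C_0\,m^3g/\sqrt N
\]
for all $\Lambda$ and $N$, where $C_0$ is an absolute constant. Conversely, if
$\Lambda$ contains a cube, then fewer than $2^m$ pure product states cannot
identify every $H$, whatever the times and measurements.
\end{theorem}

Thus $O(m^6g^2\epsilon^{-2}\log(M/\delta))$ shots estimate every coefficient to
accuracy $\epsilon$ with probability $1-\delta$. On lattices, this improves the
dependence on $m$ in Ref.~\cite{LTW} from exponential to polynomial, with the
same dependence on $g$, $\epsilon$ and $n$. The result of Ref.~\cite{LTW} also
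covers Hamiltonians without a geometry, which we do not treat.

\paragraph*{Conclusions.}
On a chain, short-time learning at the shot-noise rate needs exactly as many
settings as parameter counting demands. In higher dimensions the same holds up
to a factor that tends to one. The minimum scales as $2^m$, below the $3^m$
product bases needed for the $m$-body marginals of a single state.

The exact value of $S_*(k,D)$ for $D\ge2$ remains open. Apart from
Table~\ref{tab:six}, the schemes of Theorem~\ref{thm:main} use generic
single-qubit angles, and we have not quantified their constants. It would be
useful to know whether $O(2^m)$ settings are compatible with a number of shots
polynomial in $m$.

\appendix

\section{Derivation of the reconstruction error}\label{app:error}

\subsection{Proof of Proposition~\ref{prop:error}}

\paragraph*{Statistical error.}
The weight $w_l$ is the derivative at $0$ of the $l$th Lagrange polynomial for
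the nodes $0=t_0<\dots<t_L$. Including $l=0$, these derivatives have signs
$(-1)^{l-1}$. The Chebyshev polynomial of degree $L$ in the variable $1-2t/t_*$
equals $(-1)^l$ at $t_l$ and has derivative $-2L^2/t_*$ at $0$. Hence
$\|w\|_1\le2L^2/t_*$.

The variable \eqref{eq:shot} has mean $F_P(c)$. By \eqref{eq:W}, its second
moment is at most $\kappa^2\|w\|_1^2$. Therefore $\xi=\hat F-F(c)$ satisfies
\begin{equation}\label{eq:sigma}
 (\E\,\xi_P^2)^{1/2}\le\sigma:=\frac{2\kappa L^2}{t_*\sqrt N}.
\end{equation}
By Cauchy--Schwarz, each row of $W$ has $\ell_1$ norm at most $\kappa$. Since
$WK=I$ and the entries of $K$ have modulus at most $2$, we also have
$\kappa\ge\frac12$.

\paragraph*{The remainder varies slowly.}
Writing $\ad_H=[H,\cdot\,]$, we have
\[
 a_{s,T}(t;c)=\sum_{j\ge1}\frac{(it)^j}{j!}
 \bra{\psi_s}\ad_H^jB_{s,T}\ket{\psi_s}.
\]
Expand the nested commutator term by term. Before the $r$th commutator each
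summand is supported on at most $rm$ sites, so this commutator multiplies the
sum of the norms by at most $2rmg$. Differentiating with respect to $c_Q$
replaces one of the $j$ copies of $H$ by $Q$. Throughout the convex set
\eqref{eq:H}, it follows that
\[
 \frac1{j!}\big\|\partial_{c_Q}\ad_H^jB_{s,T}\big\|\le j(2m)^jg^{j-1}.
\]
Fix a cube containing $T$. The derivative vanishes identically unless $Q$ lies
in a cube displaced from this one by at most $j(k-1)$ in each direction. The
number of such $Q$ is at most
\[
 4^m(2jk)^D\le4^m\,m\,(4D)^D2^j\le m16^m2^j .
\]
Here we used $j^D\le D!\,2^De^{j/2}$ and $(4D)^D\le4^{2^D}\le4^m$.

Integrating along a segment shows that any $c$ and $\tilde c$ obeying
\eqref{eq:H} satisfy
$|R_P(\tilde c)-R_P(c)|\le\sum_Q\Gamma'_{PQ}|\tilde c_Q-c_Q|$. The nonnegative
matrix $\Gamma'$ does not depend on $c$ or $\tilde c$, and its row sums are at
most
\[
 \kappa\,\frac{2L^2}{t_*}\,\frac{m16^m}{g}\sum_{j>L}j\Big(\frac\eta2\Big)^j
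 \le16\kappa L^2m^216^m\eta^L .
\]
The last step uses $j2^{-j}\le\frac12$ and $\eta\le\frac12$.

\paragraph*{Rescaling.}
For any $c'$, the vector $\Pi c'$ obeys \eqref{eq:H}. Let $c$ be the true
coefficient vector. If the denominator in \eqref{eq:iter} equals $g_i(c')/g>1$,
then
\[
 \Big(1-\frac g{g_i(c')}\Big)|c_P|\le g_i(c')-g
 \le\sum_{Q:\,i\in\supp Q}|c'_Q-c_Q| .
\]
So in every case $|(\Pi c')_P-c_P|\le2\sum_Q|c'_Q-c_Q|$, where $Q$ runs over the
at most $m^24^m$ strings that overlap $P$. Combining the two estimates gives
\[
 |R_P(\Pi c')-R_P(c)|\le\sum_Q\Gamma_{PQ}|c'_Q-c_Q|,
\]
where $\Gamma$ is a fixed nonnegative matrix with row sums at most
$32\kappa L^2m^464^m\eta^L\le\frac12$.

\paragraph*{Iteration.}
Put $e_r=\max_P(\E|c^{(r)}_P-c_P|^2)^{1/2}$. Since
$c^{(r+1)}-c=\xi-[R(\Pi c^{(r)})-R(c)]$, Minkowski's inequality gives
$e_{r+1}\le\sigma+e_r/2$. As $e_0\le g$, the output has error at most
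$2\sigma+g/N$. Finally $g\le1/(16mt_*)\le\kappa L^2/t_*$, which proves the
proposition. \qed

\medskip
For fixed $k$ and $D$ and our choices of $\kappa$, $L$ and $t_*$, the
classical computation takes time polynomial in $n$ and $N$. The bounds above
show that truncating $R$ at order $O(\log N)$ adds at most $g/N$ to the error.
At order $j$, each Pauli string lies in a connected union of at most $j+1$
cubes that includes a fixed cube, so only $e^{O(j)}$ strings occur.

\subsection{Proof of Lemma~\ref{lem:bounded}}

We claim that there is a $\kappa_0$ with $\|c\|_\infty\le\kappa_0\|Kc\|_\infty$
for all finitely supported $c$. Otherwise there are arrays $c^{(j)}$ with
$\|c^{(j)}\|_\infty=1$ and $\|Kc^{(j)}\|_\infty\to0$. After translating by
periods and passing to a subsequence, we may assume that $|c^{(j)}_P|=1$ for
one fixed $P$ and that $c^{(j)}$ converges pointwise. The limit is a nonzero
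bounded solution, a contradiction.

If $c$ is supported in $\Lambda$, then $(Kc)_{s,T}=0$ for
$T\not\subset\Lambda$, and the other entries agree with those of the finite
system. Hence the functional $Kc\mapsto c_P$ of the finite system has norm at
most $\kappa_0$ for the sup norm. By Hahn--Banach it extends to a row vector of
$\ell_1$ norm at most $\kappa_0$, which can be found by linear programming.
These rows form a decoder of cost $\sqrt S\kappa_0$. \qed

\section{Lower bounds}\label{app:lower}

In this appendix the settings need not be transverse.

\begin{lemma}\label{lem:lower}
Suppose that $\Lambda_0\subset\Lambda$ has $M_1$ $k$-ranged subsets and supports
$M_0$ Pauli strings with $k$-ranged support. If $SM_1<M_0$, then every protocol
with $S$ settings and $N\ge(M_0/(2\tau))^4$ shots of duration at most $\tau/g$
has
\[
 \Err\ge\frac{g}{4\tau M_0N^{1/4}} .
\]
\end{lemma}

\begin{proof}
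For each setting, choose a basis for each qubit in which the initial state is
$\ket0$ and the measurement axis lies in the $xz$ plane. The measurement
projectors are then real. Let $V=\sum_Pv_PP$ be a $k$-ranged Hamiltonian on
$\Lambda_0$. The amplitude of $V\psi_s$ on $\psi_s$ is real. Its only other
nonzero amplitudes are on basis states whose flipped sites form a $k$-ranged
subset of $\Lambda_0$. So requiring $V\psi_s$ to be real imposes $M_1$ real
linear conditions on $v$. Since $SM_1<M_0$, some $V$ with $\|V\|=1$ satisfies
these conditions for all $s$.

Compare $H=\epsilon V$ with $H=-\epsilon V$, where $\epsilon=g/(2\tau N^{1/4})$.
Both obey \eqref{eq:H}, because $|v_P|\le1$ and $M_0\epsilon\le g$. The two
evolved states are within $(\epsilon t)^2/2$ of the vectors
$\psi_s\mp i\epsilon tV\psi_s$, which are complex conjugates of each other.
Since the projectors are real, the outcome distributions $p_\pm$ satisfy
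$\|\sqrt{p_+}-\sqrt{p_-}\|_2\le(\epsilon t)^2$. Thus
\[
 \sum_o\sqrt{p_+(o)p_-(o)}\ge1-\tfrac12(\epsilon t)^4\ge1-\frac1{32N}.
\]
This holds for every allowed setting and time. By induction over the shots,
the same overlap for the whole record is at least $(1-1/(32N))^N\ge31/32$, also
for adaptive protocols. The total variation distance is therefore at most
$\sqrt{1-(31/32)^2}\le\frac14$.

Some $P$ has $|v_P|\ge1/M_0$. For one of the two Hamiltonians, $\hat c_P$ fails
to have the correct sign with probability at least $\frac38$. Hence
$\Err\ge\sqrt{3/8}\,\epsilon/M_0\ge\epsilon/(2M_0)$.
\end{proof}

On an interval of length $\ell$, counting by the rightmost site gives
$M_1=2^{k-1}\ell+O_k(1)$ and $M_0=3\cdot4^{k-1}\ell+O_k(1)$. For large $\ell$
the lemma thus applies to every $S<3\cdot2^{k-1}$. On a single cube
$M_0/M_1=(4^m-1)/(2^m-1)=2^m+1$. This proves the lower bounds of
Theorem~\ref{thm:main}.

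For $k=D=2$ there are, up to translation, $16-2\cdot4+2=10$ sets and
$256-2\cdot16+4=228$ strings. Large boxes therefore give $S_*(2,2)\ge23$.

For any number of settings, we may instead take $V=Z_i$ and use
$\|\sqrt{p_+}-\sqrt{p_-}\|_2\le2\epsilon t$. The same argument then gives
$\Err=\Omega(g/\sqrt N)$.

Finally, the converse in Theorem~\ref{thm:pauli} is the spanning argument
familiar from unitary tomography \cite{Reich,Baldwin}. Given fewer than $2^m$
product states, some vector $\chi$ on a cube is orthogonal to all their
restrictions to that cube. Every multiple of the traceless part of
$\ket\chi\bra\chi$ leaves all these states stationary.

\section{Minimal schemes on a chain}\label{app:chain}

By Proposition~\ref{prop:error} and Lemma~\ref{lem:bounded}, the upper bound in
Theorem~\ref{thm:main}(a) follows once we find $3\cdot2^{k-1}$ periodic
transverse settings for which $Kc=0$ has no nonzero bounded solution.

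\subsection{Six Pauli settings for $k=2$}

Write $(\sigma^1,\sigma^2,\sigma^3)=(X,Y,Z)$ and
\[
 H=\sum_{i,\alpha}h^i_\alpha\sigma_i^\alpha
 +\sum_{i,\alpha,\beta}J^i_{\alpha\beta}\sigma_i^\alpha\sigma_{i+1}^\beta .
\]
Fix a site $i$ and a permutation $(\alpha,\beta,\gamma)$ of $(1,2,3)$. Exactly
one setting of Table~\ref{tab:six} prepares site $i$ along $\alpha$ and measures
it along $\beta$. The corresponding pairs of axes on sites $i+1$ and $i-1$ are
$(\beta,\gamma)$ and $(\gamma,\alpha)$. The prepared eigenvalue
$\mu_i(\alpha,\beta)$ is $-1$ if $(\alpha,\beta)=(1,2)$, or if
$(\alpha,\beta)=(2,3)$ and $i$ is even. Otherwise it is $+1$.

On site $i$, the expectation value of $\sigma^\beta\sigma^\nu$ is $0$, $1$ and
$\pm i\mu_i(\alpha,\beta)$ for $\nu=\alpha,\beta,\gamma$ respectively. The sign
is that of the permutation, and it is the same on all sites. The rows
$T=\{i,i+1\}$ and $T=\{i\}$ of $Kc=0$ therefore read
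\begin{align}
 \mu_i(\alpha,\beta)J^i_{\gamma\gamma}
 +\mu_{i+1}(\beta,\gamma)J^i_{\beta\alpha}&=0,\label{eq:two}\\
 h^i_\gamma+\mu_{i+1}(\beta,\gamma)J^i_{\gamma\beta}
 +\mu_{i-1}(\gamma,\alpha)J^{i-1}_{\gamma\gamma}&=0.\label{eq:one}
\end{align}
Put $d^i_\gamma=J^i_{\gamma\gamma}$. Equation \eqref{eq:two} gives
\[
 (J^i_{21},J^i_{32},J^i_{13},J^i_{12},J^i_{23},J^i_{31})=
 \begin{cases}
 (d^i_3,\,d^i_1,\,d^i_2,\,-d^i_3,\,-d^i_1,\,-d^i_2),& i\text{ even},\\
 (-d^i_3,\,-d^i_1,\,d^i_2,\,-d^i_3,\,-d^i_1,\,-d^i_2),& i\text{ odd}.
 \end{cases}
\]
For each $\gamma$, subtract the two instances of \eqref{eq:one} to eliminate
$h^i_\gamma$. For $\gamma=3,1,2$ this yields
\begin{align*}
 i\text{ even:}&& d^i_1+d^i_2&=0,& d^i_2+d^i_3&=2d^{i-1}_1,& d^i_1-d^i_3&=0,\\
 i\text{ odd:}&& d^i_1+d^i_2&=0,& d^i_2+d^i_3&=2d^{i-1}_1,&
 d^i_1+d^i_3&=2d^{i-1}_2 .
\end{align*}
The first line shows that $d_1$ vanishes on every odd bond. For odd $i$, the
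second line then gives $d^i_2=0$ and $d^i_3=2d^{i-1}_1=2d^{i-1}_2$. Together
with the first line at $i-1$, this forces $d^{i-1}=0$ and then $d^i=0$. Thus
$J=0$, and \eqref{eq:one} gives $h=0$. \qed

\subsection{Two linear codes for $k\ge3$}

Put $q=k-1\ge2$, and index the Pauli strings as $P_{T,A}=i^{|T\cap A|}X_TZ_A$.
We sort the coefficients into bins by linear codes and remove bins that contain
a single unknown. This device is familiar from sparse Pauli estimation
\cite{Harper,Yu}. Here the removal stops at infinite paths, which we handle by
the choice of measurement angles.

\paragraph*{Labels.}
We choose periodic labels $u_i\in\mathbb{F}_2^k$ and $v_i\in\mathbb{F}_2^q$ with
two properties:
\begin{enumerate}
\item[(i)] Any $k$ consecutive $u_i$ form a basis, and so do any $q$
consecutive $v_i$.
\item[(ii)] For all nonzero $\beta\in\mathbb{F}_2^k$ and
$\gamma\in\mathbb{F}_2^q$, some $i$ has $u_i+u_{i+1}=\beta$ and
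$v_i=v_{i+q}=\gamma$.
\end{enumerate}
To construct them, index a basis of $\mathbb{F}_2^k$ by the residues modulo $k$
and repeat it along the chain. From some site onward, we may replace one basis
vector by its sum with another. If such changes are at least $k$ sites apart,
every window of $k$ sites contains either the old or the new basis, so (i) is
preserved. These moves generate $GL_k(\mathbb{F}_2)$, and so they connect any
two ordered bases. The same applies to $v$, with residues modulo $q$. Visit
every pair of ordered bases, hold each pair for $2kq$ sites, and return to the
initial pair after a total of $p$ sites, where $kq$ divides $p$. Repeating this
pattern gives (i) and (ii), with period $p>2k$.

Write $u(A)=\sum_{i\in A}u_i$ and $v(T)=\sum_{i\in T}v_i$. For angles $\theta_i$
of period $p$, write $\theta(A)=\sum_{i\in A}\theta_i$.

\paragraph*{Settings.}
Start from the setting that prepares $\ket0$ and measures
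$X\cos\varphi-Y\sin\varphi$ on each site, with $\varphi=\pi/(4k)$. For each
$y\in\mathbb{F}_2^k$, conjugate both the state and the measurement by
$\prod_iX_i^{y\cdot u_i}$. Since
$\bra0(X\cos\varphi-Y\sin\varphi)=e^{i\varphi}\bra1$, the row $(y,T)$ of $K$
involves only the strings $P_{T,A}$ with this $T$. Its entries are
\[
 2(-1)^{y\cdot u(A)}\sin\big(\varphi|T|+\tfrac\pi2|T\cap A|\big).
\]
For a second family, repeat this construction with the labels $v_i$ and the
angles $\theta_i$, and then conjugate by a Hadamard gate on each site. The
Hadamard gates send $P_{T,A}$ to $\pm P_{A,T}$. In total we have
$2^k+2^q=3\cdot2^{k-1}$ settings.

After a Fourier transform over $y$, the equation $Kc=0$ becomes
\begin{align}
 \sum_{A:\,u(A)=\beta}\sin\big(\varphi|T|+\tfrac\pi2|T\cap A|\big)\,c_{T,A}&=0
 &&(T\ne\emptyset,\ \beta\in\mathbb{F}_2^k),\label{eq:T}\\
 \sum_{T:\,v(T)=\gamma}\pm\sin\big(\theta(A)+\tfrac\pi2|T\cap A|\big)\,c_{T,A}&=0
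 &&(A\ne\emptyset,\ \gamma\in\mathbb{F}_2^q).\label{eq:A}
\end{align}
The sums run over pairs for which $T\cup A$ is $k$-ranged. For almost all
$\theta$, none of the sines vanishes. The equations do not couple different
sectors $(\beta,\gamma)=(u(A),v(T))$, so we fix one sector.

\paragraph*{Equations with one unknown.}
By (i), the window $[i,i+q]$ has a unique subset $A_i$ with $u(A_i)=\beta$, and
$[i+1,i+q]$ has a unique subset $T_i$ with $v(T_i)=\gamma$.

If $\beta=0$, only $A=\emptyset$ occurs, and \eqref{eq:T} shows that the sector
vanishes. Suppose $\beta\ne0$. If $\max T-\min T=q$, then $T$ lies in only one
window, so \eqref{eq:T} has a single term and that term vanishes. Every other
$T$ lies in $q$ consecutive sites. The remaining unknowns are therefore
$c_{T_i,A_i}$ and $c_{T_i,A_{i+1}}$, for $i\in\mathbb{Z}$. If $\gamma=0$, all
$T_i$ are empty, and \eqref{eq:A} shows that the sector vanishes. From now on
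$\beta$ and $\gamma$ are both nonzero.

\paragraph*{Reduction to a path.}
To each set $A$ among the $A_i$, and each set $T$ among the $T_i$, associate
\[
 I(A)=\bigcup_{i:\,A_i=A}[i-\tfrac12,i+\tfrac12],\qquad
 I'(T)=\bigcup_{i:\,T_i=T}[i,i+1].
\]
These are bounded intervals, because the windows containing a given nonempty
set are consecutive and finite in number. They form two tilings of $\mathbb{R}$
with no common endpoints. Each tile carries one equation, and the remaining
unknowns correspond exactly to overlapping pairs $I'(T)$, $I(A)$.

If a tile lies inside a tile of the other tiling, its equation has a single
unknown, which vanishes. Discard all such tiles. Each surviving tile overlaps
exactly two surviving tiles of the other tiling, namely those that contain its
two endpoints. The survivors thus form one doubly infinite path, which
translation by $p$ shifts along itself.

Each equation now relates two consecutive unknowns on this path. At a tile
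$I(A)$, the ratio of their moduli is $|\tan\theta(A)|^{e_A}$. Here $e_A=\pm1$
if the two values of $|T\cap A|$ have different parities, and $e_A=0$
otherwise. Over one period, the modulus is therefore multiplied by
\begin{equation}\label{eq:lambda}
 \lambda(\theta)=\lambda_0\prod_A|\tan\theta(A)|^{e_A}.
\end{equation}
The product runs over the surviving $A$ modulo translation by $p$. The factor
$\lambda_0>0$ comes from \eqref{eq:T} and does not depend on $\theta$. If
$\lambda(\theta)\neq1$, every nonzero solution is unbounded in one direction.

\paragraph*{Generic angles give $\lambda\ne1$.}
Take $i$ from (ii) and put $A_*=\{i,i+1\}$. Then
$I(A_*)=[i-q+\frac12,i+\frac12]$. Its endpoints lie in the tiles of
$T_{i-q}=\{i\}$ and $T_i=\{i+q\}$. These tiles are different, so $I(A_*)$
survives. Since $q\ge2$, the two sets meet $A_*$ in one site and in no site
respectively. Hence $e_{A_*}\ne0$.

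Because $p>2k$, the sets in \eqref{eq:lambda} give distinct nonzero linear
forms $\theta(A)$ with coefficients in $\{0,1\}$. No two of these forms are
proportional. So there is a point at which $\theta(A_*)=0$ while all the other
forms avoid $\frac\pi2\mathbb{Z}$. Near that point $\lambda$ tends to $0$ or
$\infty$. After clearing denominators, $\lambda^2=1$ is thus a nontrivial
trigonometric polynomial equation, and it holds only on a null set.

There are finitely many sectors, so almost every $\theta$ excludes nonzero
bounded solutions in all of them. This completes the proof of
Theorem~\ref{thm:main}(a). \qed

\section{Well-conditioned Pauli settings}\label{app:pauli}

We use the matrix Chernoff bound \cite[Theorem~1.1]{Tropp} in the following
form. Let $G$ be a sum of independent positive semidefinite $d\times d$
matrices of norm at most $\rho$, with $\E G=\mu I$. Then
$\Pr[\lambda_{\min}(G)\le\mu/2]\le d\,e^{-\mu/(8\rho)}$.

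Draw a setting of period $2k-1$ as follows. On each site of the unit cell,
independently prepare a uniformly random basis state $\ket{z_i}$, and measure
$X$ or $Y$ with equal probability. Fix a $k$-ranged set $T$, and let
$U\subset T$ be its sites measured in $Y$. The row $T$ involves only the strings
$P_{T,A}=i^{|T\cap A|}X_TZ_A$. There are at most $m2^m$ of them, since at most
$m$ cubes contain $T$. The entries of the row are
\[
 b_A=2\im\big(i^{|T\cap A|-|U|}\big)\,(-1)^{z(U)+z(A)},\qquad
 z(A)=\sum_{i\in A}z_i .
\]
All these sets $A$ lie in one box of side $2k-1$, on which the random choices
are independent. Averaging over $z$ gives $\E\,b_Ab_{A'}=0$ for $A\ne A'$. The
parity of $|U|$ is uniform, so $\E\,b_A^2=2$. Thus
\begin{equation}\label{eq:iso}
 \E\,bb^{\mathsf T}=2I,\qquad\|b\|_2^2\le4m2^m .
\end{equation}

Draw $S_0=48m^22^m$ such settings independently, and put
$G_T=\sum_sb_sb_s^{\mathsf T}$. The bound $G_T\succeq S_0I$ fails with
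probability at most $m2^me^{-3m}$. Up to periods, there are at most
$(2k-1)^D2^m\le m^22^m$ sets $T$. Since $m^34^me^{-3m}<\frac12$, some draw
satisfies the bound for every $T$. Restricting to a finite $\Lambda$ replaces
$G_T$ by a principal submatrix, which obeys the same bound.

For $P=P_{T,A}$ with $T\neq\emptyset$, set $W_{P,(s,T)}=(G_T^{-1}b_s)_A$, and
let the other entries of this row vanish. This row of $W$ recovers $c_P$ from
$Kc$, and
\[
 \sum_sW_{P,(s,T)}^2=(G_T^{-1})_{AA}\le1/S_0 .
\]
The strings with $T=\emptyset$ are recovered in the same way from the Hadamard
conjugates of these settings. We obtain $2S_0$ settings and a decoder of cost
$\sqrt2$.

For $m\ge2$, the hypotheses of Proposition~\ref{prop:error} hold with
$\kappa=\sqrt2$, $t_*=1/(16mg)$ and $L=20m$. This proves the error bound of
Theorem~\ref{thm:pauli}. \qed

\section{Higher-dimensional lattices}\label{app:higher}

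A transverse setting assigns a frame $U_i\in SU(2)$ to each site: we prepare
$U_i\ket0$ and measure $U_iXU_i^\dagger$. The entries of $K$ are real analytic
in the frames, and $SU(2)$ is connected. So a minor that is nonzero for one
choice of frames is almost surely nonzero for Haar-random frames.

\subsection{A rank bound for blocks of sites}

\begin{lemma}\label{lem:blocks}
Let $E_0,\dots,E_r$ be disjoint subsets of a cube, with $r\ge1$ and
$E_1,\dots,E_r$ nonempty. Call a set \emph{admissible} if it lies in
$E_0\cup\dots\cup E_r$ and meets each of $E_1,\dots,E_r$. Suppose that
\begin{equation}\label{eq:count}
 S\ge2^{|E_0|}\prod_{l=1}^r\big(2^{|E_l|}+1\big).
\end{equation}
Then, for almost all choices of $S$ transverse settings, the submatrix of $K$
with admissible $T$ and admissible $\supp P$ has full column rank.
\end{lemma}

\begin{proof}
It suffices to give one example. We first consider the complex matrix with
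entries $\bra{\psi_s}B_{s,T}P\ket{\psi_s}$.

On a block $E_l$ with $l\ge1$, use the computational basis states together with
$\ket{+\cdots+}$, as in Ref.~\cite{Reich}, and any transverse measurement axes.
The vectors $B_{s,T}\psi_s$ with $T\subset E_l$ form an orthonormal basis. If an
operator $O$ satisfies $\bra{\psi_s}B_{s,T}O\ket{\psi_s}=0$ for all $s$ and all
$T\ne\emptyset$, then every $\psi_s$ is an eigenvector of $O$. This makes $O$ a
multiple of the identity. So the matrix of this block, with $T\ne\emptyset$ and
$P\ne I$, has full column rank over $\mathbb{C}$.

On $E_0$, use the computational basis states and allow $T=\emptyset$ and $P=I$.
This matrix also has full column rank. Now take all products of these settings.
The admissible complex matrix is the tensor product of the block matrices, so
it contains a nonsingular square submatrix $\mathsf A$ that includes every
column.

Finally, rotate every measurement axis by the same angle $\vartheta$ about the
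initial Bloch vector. This multiplies the row $(s,T)$ by $\zeta^{|T|}$, where
$\zeta=e^{i\vartheta}$. The corresponding submatrix of $K$ has entries
\[
 -i\big(\zeta^{|T|}\mathsf A_{(s,T),P}
 -\zeta^{-|T|}\overline{\mathsf A_{(s,T),P}}\big).
\]
Its determinant is a Laurent polynomial in $\zeta$. Since $|T|\ge1$, the leading
coefficient is $\det\mathsf A$ up to a phase. The determinant is therefore
nonzero for all but finitely many $\zeta$.
\end{proof}

\subsection{Excluding finitely supported solutions}

The \emph{corner} of a nonempty finite set is its coordinatewise maximum. The
\emph{position} of a Pauli string is the corner of its support.

\begin{lemma}\label{lem:finite}
Let $D\ge2$ and $S=\lfloor\min\{\frac32,(1+2^{-f})^D\}\,2^m\rfloor$. For almost
all choices of $S$ transverse settings of period $k$, the equation $Kc=0$ has no
nonzero finitely supported solution.
\end{lemma}

\begin{proof}
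The frames within any one cube are independent. So, almost surely, the
conclusion of Lemma~\ref{lem:blocks} holds for all choices of blocks that
satisfy \eqref{eq:count}.

Let $c\ne0$ be a finitely supported solution. Among the positions of its
nonzero terms, choose $x$ maximal in the coordinatewise order. Let
$\mathcal F$ be the family of supports of the nonzero terms at position $x$.
They all lie in the cube $C_x$ with corner $x$. By maximality, if $T$ has corner
$x$, then every nonzero term in the row $(s,T)$ has its support in
$\mathcal F$.

We will choose blocks in $C_x$ that satisfy \eqref{eq:count} and the following
conditions:
\begin{itemize}
\item every admissible set has corner $x$;
\item some member of $\mathcal F$ meets all of $E_1,\dots,E_r$, and every such
member is admissible.
\end{itemize}
The admissible part of $c$ is then a nonzero vector in the kernel of the
admissible submatrix, which contradicts Lemma~\ref{lem:blocks}. It remains to
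find such blocks for each of the two bounds in the definition of $S$.

\emph{The bound $\frac32\,2^m$.} Let $G=\{y_1,\dots,y_r\}$ be a smallest set
that has corner $x$ and is contained in a member of $\mathcal F$. Each $y_l$ is
the only point of $G$ that agrees with $x$ in some coordinate. Hence the
coordinatewise maxima $y_1\vee y_l$, for $2\le l\le r$, are $r-1$ distinct
points of $C_x\setminus G$. No member of $\mathcal F$ contains both $G$ and one
of these points, since replacing $y_1$ and $y_l$ by $y_1\vee y_l$ would make $G$
smaller. Take $E_l=\{y_l\}$, and let $E_0$ be $C_x\setminus G$ with these $r-1$
points removed. Both conditions hold, and the right side of \eqref{eq:count} is
$3^r2^{m-2r+1}\le\frac32\,2^m$.

\emph{The bound $(1+2^{-f})^D2^m$.} For $k=2$ this bound is weaker than the
first, so assume $k\ge3$. Partition $C_x$ into $2^D$ classes according to the
set of coordinates in which a site agrees with $x$. One class is $\{x\}$, and
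the others have at least two sites. Whether a set has corner $x$ depends only
on the classes that it meets. Let $F_1,\dots,F_D$ be the classes that agree
with $x$ in exactly one coordinate. Each has $f\ge2^{D-1}$ sites.

If some member of $\mathcal F$ meets all of $F_1,\dots,F_D$, take these as
$E_1,\dots,E_D$ and let $E_0$ be the rest of $C_x$. The right side of
\eqref{eq:count} is then $(1+2^{-f})^D2^m$.

Otherwise, choose a member of $\mathcal F$ that meets the largest number of
classes. Take those classes as $E_1,\dots,E_r$, and put $E_0=\emptyset$. Both
conditions hold. Some $F_d$ is omitted, so the right side of \eqref{eq:count}
is at most
\[
 2^{m-f}\cdot\tfrac32\big(\tfrac54\big)^{2^D-1}\le2^{m-f}\,2^{2^{D-1}}\le2^m .
 \qedhere
\]
\end{proof}

\subsection{One more setting excludes all solutions}

\begin{lemma}\label{lem:extra}
Suppose that, for some periodic transverse settings, $Kc=0$ has no nonzero
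finitely supported solution. Then one can add a single periodic transverse
setting so that $Kc=0$ has no nonzero solution at all.
\end{lemma}

\begin{proof}
We measure distances between positions in the sup norm. Two strings that appear
in the same row share a site, so their distance is less than $k$. Call $(s,T)$
a \emph{row at $P$} if $T\subset\supp P$. Such a row involves only strings at
distance less than $k$ from $P$. It depends only on the frames of $s$ at
distance less than $2k$ from the position of $P$. By \eqref{eq:iso} and its
Hadamard conjugate, the functional $c\mapsto c_P$ is a linear combination of
rows at $P$ of finitely many transverse settings.

Let $\mathcal N$ be the space of all solutions for the given settings, and fix
a site $x_0$. Let $\mathcal B_j$ be the set of strings within distance $5kj$ of
$x_0$. Let $\mathcal C_j\subset\mathcal B_j$ be the shell of strings at distance
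greater than $5kj-k$. If $c\in\mathcal N$ vanishes on $\mathcal C_j$, then its
truncation to $\mathcal B_j$ is a finitely supported solution, because no row
reaches across the shell. Thus $c$ vanishes on $\mathcal B_j$. Consequently,
\begin{equation}\label{eq:shell}
 \dim V|_{\mathcal B_j}=\dim V|_{\mathcal C_j}
 \quad\text{for every subspace }V\subset\mathcal N .
\end{equation}

Put $\nu=4^{-m}(8k)^{-D}$, and choose $J$ so large that
$4^m(10kJ+1)^D<(1+\nu)^{J-1}$. Give the new setting independent Haar-random
frames on a unit cell whose side exceeds $10kJ$ and is a multiple of the old
period. Set $V_J=\mathcal N$. For $j=J-1,\dots,1$, let $V_j$ be the subspace of
$V_{j+1}$ on which the new rows at all $P\in\mathcal C_j$ vanish. Step $j$ uses
only frames whose distance from $x_0$ lies in $(5kj-3k,\,5kj+2k)$. Different
steps therefore use independent frames.

Write $d_j=\dim V_j|_{\mathcal B_j}$. Condition on the frames used before step
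$j$, and put $d'=\dim V_{j+1}|_{\mathcal B_j}$. By \eqref{eq:shell}, there are
$d'$ coordinates $c_P$ with $P\in\mathcal C_j$ that are linearly independent on
$V_{j+1}$. At most $1/\nu$ strings lie at distance less than $4k$ from a given
one. So we can greedily keep at least $\nu d'$ of these coordinates, at mutual
distances at least $4k$.

Replace the kept coordinates, one at a time, by rows at the same strings. Each
coordinate lies in the span of such rows, so this can be done while preserving
independence on $V_{j+1}$. The chosen rows depend on disjoint sets of frames,
and hence a single setting realizes all of them. By analyticity, the new rows
of step $j$ almost surely have rank at least $\nu d'$ on $V_{j+1}$. They involve
only coordinates in $\mathcal B_{j+1}$. It follows that
\[
 d_j\le\min\{d',\,d_{j+1}-\nu d'\}\le\frac{d_{j+1}}{1+\nu}.
\]

Since $d_J\le4^m(10kJ+1)^D$, our choice of $J$ gives $d_1=0$. So, almost surely,
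every solution of the enlarged system vanishes on all strings at position
$x_0$. The period does not depend on $x_0$, and there are countably many sites.
Almost surely, then, the conclusion holds for every $x_0$ at once.
\end{proof}

Lemmas~\ref{lem:finite} and~\ref{lem:extra} provide periodic settings that
satisfy the hypothesis of Lemma~\ref{lem:bounded}.
Proposition~\ref{prop:error} with $L=1$ then gives the upper bound in
Theorem~\ref{thm:main}(b). \qed

\end{document}
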